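\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Usf}{{\mathsf U}}
\newcommand{\Ssf}{{\mathsf S}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Zc}{{\mathcal Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pm}{{\mathbf P}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Optimal First-Round Rate of Secure Aggregation with Dropouts over Every Network of Groupwise Stabilizer Entanglement}
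\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-round secure aggregation, $\Ksf$ users upload masked inputs, and any $\Usf$ survivors must then enable a server to learn the sum of the uploaded inputs and nothing else. Wan, Sun, Ji, Mi and Caire found the capacity region when every group of $\Ssf$ users shares an independent key and no user colludes with the server. We study the same task when each group shares an independent entangled state and the users upload qudits.

For $\Ssf=2$, $\Usf\geq2$ and arbitrary states, the capacity region is the classical one with both rates halved. For stabilizer states, with no restriction on the operations of the users or the server, we determine the minimum first-round rate for every hypergraph of groups, and in closed form for every $(\Ksf,\Usf,\Ssf)$. The best stabilizer state changes at $2\Usf=\Ksf-1$, from a GHZ state below this point to a quantum threshold sharing above it. The first-round rate reaches $1/2$ exactly when $\Ssf\geq2(\Ksf-\Usf)$. For $\Ssf=o(\sqrt{\Ksf})$, the total upload of our scheme is asymptotically optimal for stabilizer states.

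The converse rests on a new entropy inequality for independent stabilizer sources, which combines Shearer's inequality with the monogamy of entanglement. Whether non-stabilizer states can do better for $\Ssf\geq3$ remains open in general.
\end{abstract}

\section{Introduction}

\subsection{Background on secure aggregation with dropouts}
Secure aggregation~\cite{bonawitz} lets a federated learning server add the updates of its users without seeing them individually, even if some users disappear during the protocol. In the formulation of Zhao and Sun~\cite{zhaosun}, at least $\Usf$ of $\Ksf$ users survive two rounds. The costs $\Rsf_1$ and $\Rsf_2$ are the uploads per user and per input symbol in these rounds. If a dealer may correlate the keys of all users, the optimum is $(\Rsf_1,\Rsf_2)=(1,1/\Usf)$.

Without a global dealer, the users must rely on independent sources, each of which reaches only a small group. With one independent key for every $\Ssf$ users, the dealer's rates remain achievable when $\Ssf>\Ksf-\Usf$~\cite{wan22}. Wan, Sun, Ji, Mi and Caire~\cite{wan23} found the capacity region for all $\Ssf$. Their first-round rate can be written as $1/\Pr(J\geq1)$, where $J$ counts the survivors among the $\Ssf-1$ partners of a dropped user in a random group. Recent work treats key distribution, key rates and decentralized aggregation~\cite{yi,zhu,li}, with classical resources.

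\subsection{Summation with entanglement}
A key shared by $\Ssf$ users is what remains of a GHZ state after it is measured. We ask what is lost by this measurement, and which state the group should share instead.

Two effects compete. Entanglement lets one qudit carry two symbols~\cite{bw}, and this gain extends to sums computed by a receiver that holds no entanglement itself~\cite{song,nsum}. On the other hand, entanglement cannot be copied: two disjoint sets of helpers cannot both supply a dense coding advantage~\cite{prabhu}. Copying is exactly what protects a groupwise key against dropouts.

The closest quantum results are the following.
\begin{itemize}
\item Yao and Jafar~\cite{yaojafar1} found the capacity of summation with independent entangled systems on arbitrary groups. Their model has no dropouts and no privacy constraint, and it requires different systems to be processed separately.
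\item In~\cite{yaojafar2} they allow erasures, with replicated inputs and one global entangled state.
\item Sun and Jafar~\cite{sunjafar} study quantum storage assisted by bipartite maximally entangled states whose halves may be erased.
\item Quantum secure summation without dropouts is studied, for example, in~\cite{hk}.
\end{itemize}
We know of no earlier capacity result for secure aggregation with dropouts and quantum uploads.

\subsection{Main Contribution}
As in~\cite{wan23}, the server is honest but curious and does not collude with users.
\begin{itemize}
\item For stabilizer sources, we determine the minimum first-round rate of every user in every network of groups (Theorem~\ref{thm:network}). These sources include uncoded keys, Bell pairs, GHZ states and all graph states. A user may process all its shares jointly by any quantum channel.
\item When all groups of size $\Ssf$ are present, this rate has a closed form. We achieve it with a second round that is negligible for $\Ssf=o(\sqrt{\Ksf})$ (Theorem~\ref{thm:main}).
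\item For pairwise sources and $\Usf\geq2$, we determine the whole capacity region with no assumption on the states (Theorem~\ref{thm:any}).
\item We prove an entropy inequality for independent stabilizer sources (Theorem~\ref{thm:ineq}), from which the first two converses follow.
\end{itemize}

The converse is the main difficulty. The chain rule argument of~\cite{wan23}, applied to quantum systems, credits each group with two symbols per qudit as soon as one partner survives. Monogamy forbids this for a single source with several partners. But a user can mix its sources, for instance by encrypting half of a Bell pair from one group with keys from other groups, so monogamy cannot simply be applied group by group.

We instead sort the observables of all sources into one chain, according to how often the survivors can read them. We show that frequently readable observables must commute, and then apply monogamy once, across the chain. The chain is a Harder--Narasimhan filtration~\cite{hn}, and our use of it follows the critical subspace method for Brascamp--Lieb inequalities~\cite{bcct}. The schemes combine coherent linear secret sharing~\cite{cgl,smith} with the dual of the alternating-sign alignment in~\cite[Lemma~1]{wan23}.

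\subsection{Paper Organization}
Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:converse} proves the converses, Section~\ref{sec:ach} constructs the schemes, and Section~\ref{sec:concl} lists what remains open. Three lemmas are proved in the Appendices.

\subsection{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and use sans-serif letters for system parameters. A binomial coefficient $\binom xy$ is zero if $x<y$. The symbols $H$ and $I$ denote von Neumann entropy and mutual information, and logarithms are in base $\qsf$. We use data processing and weak monotonicity, $H(X|B)+H(X|B')\geq0$; see~\cite{wilde}.

Let $\F$ be a finite field of characteristic $p$, and let $\chi(x)=e^{2\pi i\,\mathrm{Tr}(x)/p}$. On $n$ qudits of dimension $|\F|$, the Weyl operator with \emph{label} $(a,b)\in\F^n\times\F^n$ is
\[
\Pm(a,b)|z\rangle=\chi(b\cdot z)\,|z+a\rangle .
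\]
With $\omega((a,b),(a',b'))=b\cdot a'-a\cdot b'$, we have $\Pm(g)\Pm(u)=\chi(\omega(g,u))\Pm(u)\Pm(g)$. Orthogonality of labels refers to $\omega$. A Clifford unitary maps Weyl operators to Weyl operators up to phases. A pure stabilizer state is a Clifford unitary applied to $|0\rangle^{\otimes n}$. We use two standard facts.
\begin{itemize}
\item[(F1)] Let $M$ be a subspace of labels. After a Clifford unitary, the qudits split into three registers with the following property. The space $M$ is spanned by the labels $(0,b)$ on the first register and all labels on the second. The space $M^\perp$ is spanned by the labels $(0,b)$ on the first register and all labels on the third. (This is the choice of a symplectic basis adapted to $M$.) In particular, $M$ then occupies at most $\dim M$ qudits, and only one qudit if $M$ is a plane on which $\omega\neq0$.
\item[(F2)] For qudits of prime dimension, a bipartite pure stabilizer state can be turned into a product of Bell pairs and states $|0\rangle$ by one Clifford unitary on each side~\cite{fattal,looi}.
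\end{itemize}

\section{System Model}
\label{sec:model}
Let $1\leq\Usf\leq\Ksf-1$. User $k\in[\Ksf]$ holds an input $W_k\in\F_{\qsf}^{\Lsf}$. The inputs are uniform and independent. A \emph{network} is a family $\Hc$ of subsets of $[\Ksf]$, called groups, each of size at least two. The $(\Ksf,\Usf,\Ssf)$ problem has $\Hc=\binom{[\Ksf]}{\Ssf}$, where $2\leq\Ssf\leq\Ksf$.

The members of each group $\Vc$ share a finite-dimensional state $\sigma_\Vc$, whose form and size are chosen by the designer. The joint state is $\bigotimes_{\Vc\in\Hc}\sigma_\Vc$ and is independent of the inputs. Let $Q_k$ denote all shares of user $k$, and let $Q_\Uc=(Q_k:k\in\Uc)$. The server holds no share.

We speak of \emph{stabilizer sources} if all shares consist of qudits of one prime dimension and every $\sigma_\Vc$ is a pure stabilizer state or a marginal of one. This restricts only the initial states. A uniform uncoded key is a marginal of a GHZ state, so it is a stabilizer source.

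{\it First round.} User $k$ applies to $Q_k$ a quantum channel that depends on $W_k$. It sends one output system $X_k$ and keeps the rest. The server receives $X_{\Uc_1}$, where $|\Uc_1|\geq\Usf$. Define
\[
\Rsf_{1,k}=\frac{\log\dim X_k}{\Lsf},\qquad \Rsf_1=\max_k\Rsf_{1,k}.
\]

{\it Second round.} The server announces $\Uc_1$. Each $k\in\Uc_1$ applies to what it kept a channel that depends on $(W_k,\Uc_1)$, and sends the output $Y_k^{\Uc_1}$. The rate $\Rsf_2$ is the maximum of $(\log\dim Y_k^{\Uc_1})/\Lsf$ over $k$ and $\Uc_1$. The messages of a set $\Uc_2\subseteq\Uc_1$ with $|\Uc_2|\geq\Usf$ arrive. In both rounds a classical symbol costs one qudit.

{\it Decoding.} For all such $\Uc_1$ and $\Uc_2$, some measurement of $(X_{\Uc_1},Y^{\Uc_1}_{\Uc_2})$ returns $\sum_{k\in\Uc_1}W_k$ with certainty.

{\it Security.} Messages presumed lost may still arrive. Hence, for every $\Uc_1$, we require that the state of $(X_{[\Ksf]},Y^{\Uc_1}_{\Uc_1})$ depend on the inputs only through $\sum_{k\in\Uc_1}W_k$.

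{\it Objective.} The capacity region is the closure of the set of pairs that are at least the rates of some scheme. We denote it by $\mathcal R^\star$ for arbitrary sources and by $\mathcal R^\star_{\rm stab}$ for stabilizer sources.

{\it Existing result.} Let $J$ have the hypergeometric law
\begin{align}
\Pr(J=j)=\binom{\Usf}{j}\binom{\Ksf-1-\Usf}{\Ssf-1-j}\Big/\binom{\Ksf-1}{\Ssf-1}. \label{eq:J}
\end{align}
Thus $J$ is the size of the intersection of a $\Usf$-subset and an $(\Ssf-1)$-subset of $\Ksf-1$ users, when either subset is uniformly random.

\begin{thm}[\cite{wan23}]
\label{thm:classical}
With uncoded groupwise keys and classical messages, the capacity region of the $(\Ksf,\Usf,\Ssf)$ problem is given by $\Rsf_1\geq1/\Pr(J\geq1)$ and $\Rsf_2\geq1/\Usf$.
\end{thm}

\section{Main Results}
\label{sec:main}

\begin{thm}
\label{thm:main}
Consider the $(\Ksf,\Usf,\Ssf)$ problem with stabilizer sources, and let
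\begin{align}
\gamma=\begin{cases}
\Pr(J\geq1)+\Pr(J=\Ssf-1), & 2\Usf\leq\Ksf-1,\\
\Pr(J\geq\lfloor\Ssf/2\rfloor)+\Pr(J\geq\lceil\Ssf/2\rceil), & 2\Usf\geq\Ksf-1.
\end{cases}\label{eq:gamma}
\end{align}
Every scheme has $\Rsf_1\geq1/\gamma$. There is a scheme with
\begin{align}
\Rsf_1=\frac1\gamma,\qquad \Rsf_2\leq\frac{4\Ssf^2}{\Ksf-\Ssf+1}\cdot\frac1\gamma. \label{eq:achieved}
\end{align}
\end{thm}

\begin{thm}
\label{thm:any}
Consider the $(\Ksf,\Usf,\Ssf)$ problem with arbitrary sources. Every scheme satisfies
\begin{align}
\Rsf_2\geq\frac1{2\Usf},\qquad \Rsf_1\geq\frac1{2\Pr(J\geq1)},\qquad \Rsf_1\geq1\ \text{ if }2\Usf\leq\Ksf-1. \label{eq:any}
\end{align}
If $\Usf\geq2$, Bell pairs achieve the region
\begin{align}
\Big\{(\Rsf_1,\Rsf_2):\ \Rsf_1\geq\frac{\Ksf-1}{2\Usf},\ \Rsf_2\geq\frac1{2\Usf}\Big\}. \label{eq:bell}
\end{align}
Hence, for $\Usf\geq2$, this region equals $\mathcal R^\star$ whenever $\Ssf=2$, or $2\Usf=\Ksf-1$, or $\Usf=\Ksf-1$.
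\end{thm}

These theorems have the following consequences; Table~\ref{tab} gives numerical values.
\begin{itemize}
\item For $\Ssf=2$ and $\Usf\geq2$, both rates of Theorem~\ref{thm:classical} are halved. If also $2\Usf>\Ksf-1$, then Bell pairs alone beat a global classical dealer in both rounds, and the first upload is shorter than the input.
\item For $\Ssf=3$ we have $\gamma=\E J=2\Usf/(\Ksf-1)$. So $\mathcal R^\star_{\rm stab}$ equals~\eqref{eq:bell} when $\Usf\geq2$, and tripartite stabilizer states add nothing to Bell pairs. A similar effect was found in~\cite{yaojafar1} under separate processing.
\item With stabilizer sources, $\Rsf_1=1/2$ is achievable if and only if $\Ssf\geq2(\Ksf-\Usf)$, by Lemma~\ref{lem:closed} below. Classical keys reach their limit $\Rsf_1=1$ at $\Ssf=\Ksf-\Usf+1$.
\item If $2\Usf\leq\Ksf-1$ and $\Usf<\Ssf-1$, then $\gamma=\Pr(J\geq1)$. Here no stabilizer source improves on the classical first round.
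\item If $\Ssf=o(\sqrt{\Ksf})$, the minimum of $\Rsf_1+\Rsf_2$ with stabilizer sources is $(1+o(1))/\gamma$.
\item By~\eqref{eq:any}, the first-round rate $1/\gamma$ is optimal among \emph{all} states if $\Ssf=2$, if $\Ssf\geq2(\Ksf-\Usf)$, if $2\Usf=\Ksf-1$, or if $2\Usf<\Ksf-1$ and $\Ssf>\Ksf-\Usf$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Minimum first-round rates for $\Ksf=11$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\Ssf=2$ & $\Ssf=3$ & $\Ssf=4$ & $\Ssf=5$ & $\Ssf=6$\\ \hline
$\Usf=8$, uncoded keys & $5/4$ & $45/44$ & $1$ & $1$ & $1$\\
$\Usf=8$, stabilizer sources & $5/8$ & $5/8$ & $15/28$ & $15/28$ & $1/2$\\ \hline
$\Usf=3$, uncoded keys & $10/3$ & $15/8$ & $24/17$ & $6/5$ & $12/11$\\
$\Usf=3$, stabilizer sources & $5/3$ & $5/3$ & $60/43$ & $6/5$ & $12/11$\\ \hline
\end{tabular}
\end{table}

We turn to general networks. Fix a user $k$ and a group $\Vc\ni k$, and let $\Nc=\Vc\setminus\{k\}$. An \emph{access structure} on $\Nc$ is a family $\Gamma$ of subsets of $\Nc$ that is closed under supersets, contains $\Nc$, and does not contain $\emptyset$. Its dual $\Gamma^*=\{\Dc\subseteq\Nc:\Nc\setminus\Dc\notin\Gamma\}$ is again an access structure. For $\Uc\subseteq[\Ksf]\setminus\{k\}$, let
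\[
d_{\Vc,\Gamma}(\Uc)=\mathbf 1[\Uc\cap\Vc\in\Gamma]+\mathbf 1[\Uc\cap\Vc\in\Gamma^*].
\]
With $\pi$ ranging over probability distributions on the pairs $(\Vc,\Gamma)$ of user $k$, define
\begin{align}
\gamma_k=\max_\pi\ \min_{\Uc\in\binom{[\Ksf]\setminus\{k\}}{\Usf}}\ \sum_{\Vc,\Gamma}\pi(\Vc,\Gamma)\,d_{\Vc,\Gamma}(\Uc). \label{eq:LP}
\end{align}
This is the value of a finite linear program. Call two users adjacent if some group contains both.

\begin{thm}
\label{thm:network}
Let $\Hc$ be any network. If some set of at least $\Usf$ users induces a disconnected graph, secure aggregation is impossible with any sources. Otherwise, every scheme with stabilizer sources has $\Rsf_{1,k}\geq1/\gamma_k$ for all $k$, and one such scheme attains all these bounds simultaneously.
\end{thm}

In Theorem~\ref{thm:network} the second-round rate is finite but is not optimized. The converses come from the following inequality.

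\begin{thm}
\label{thm:ineq}
Suppose that the sources are stabilizer sources and that user $k$ belongs to some group. Let $X$ be the output of any quantum channel applied to $Q_k$. Then, for every distribution $\lambda$ on subsets of $[\Ksf]\setminus\{k\}$,
\begin{align}
\E_{\Uc\sim\lambda}\,I(X;Q_\Uc)\leq\gamma(\lambda)\,H(X),\qquad
\gamma(\lambda):=\max_{\Vc\ni k,\ \Gamma}\ \E_{\Uc\sim\lambda}\,d_{\Vc,\Gamma}(\Uc). \label{eq:ineq}
\end{align}
\end{thm}

For example, let $\Uc$ be a single uniformly random user, and suppose all groups have size at most three. On one or two partners, $\Gamma$ and $\Gamma^*$ contain two singletons in total, so~\eqref{eq:ineq} reads $\sum_{j\neq k}I(X;Q_j)\leq2H(X)$. For uncoded keys this is a form of Shearer's inequality~\cite{shearer}, and for Bell pairs it is the dense coding bound. The theorem shows that the two factors of $2$ do not multiply when both resources are present.

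\section{Converse Proofs}
\label{sec:converse}

\subsection{Reduction to one user}
Security for $\Uc_1=[\Ksf]\setminus\{k\}$ shows that the state of $X_{[\Ksf]}$ does not change with $W_k$. This holds for every $k$, so
\begin{align}
I(W_1,\ldots,W_\Ksf;X_{[\Ksf]})=0. \label{eq:Xindep}
\end{align}
Fix $k$ and set all other inputs to zero. As in~\cite{wan23}, take a $\Usf$-set $\Uc\not\ni k$, and let $\Uc_1=\Uc\cup\{k\}$ and $\Uc_2=\Uc$. The messages of $\Uc$ are the output of a fixed channel on $Q_\Uc$, and the desired sum is $W_k$. Therefore
\begin{align}
\Lsf&\leq I(W_k;X_kQ_\Uc)\leq I(W_k;X_k)+I(W_kX_k;Q_\Uc)\nonumber\\
&=I(W_k;X_k)+I(X_k;Q_\Uc|W_k) \label{eq:nosec}\\
&=I(X_k;Q_\Uc|W_k). \label{eq:reduction}
\end{align}
Here~\eqref{eq:nosec} holds because $Q_\Uc$ is independent of $W_k$, and~\eqref{eq:reduction} follows from~\eqref{eq:Xindep}. For each value of $W_k$, the system $X_k$ is the output of a channel on $Q_k$. Consequently:
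\begin{quote}
$(\ast)$ Let $\Uc$ be a random $\Usf$-set avoiding $k$. If $\E\,I(X;Q_\Uc)\leq c\,H(X)$ for every channel output $X$ of $Q_k$, then $\Rsf_{1,k}\geq1/c$.
\end{quote}

\subsection{Arbitrary sources}
We first prove~\eqref{eq:any}. Take $\Uc_1=\Uc_2=\Uc$ of size $\Usf$. By decodability and~\eqref{eq:Xindep},
\[
\Lsf\leq I\Big(\sum_{k\in\Uc}W_k;Y^{\Uc}_\Uc\,\Big|\,X_\Uc\Big)\leq2\log\dim Y^{\Uc}_\Uc\leq2\Usf\Rsf_2\Lsf .
\]

Next, list the groups containing $k$ as $\Vc_1,\ldots,\Vc_n$. Let $N_i$ consist of the shares of $\sigma_{\Vc_i}$ not held by $k$. The $N_i$ are independent, and sources not containing $k$ are independent of $(X,N_1,\ldots,N_n)$. The chain rule and data processing give
\begin{align*}
I(X;Q_\Uc)&\leq\sum_{i:\,\Vc_i\cap\Uc\neq\emptyset}I(XN_1\cdots N_{i-1};N_i),\\
\sum_{i=1}^n I(XN_1\cdots N_{i-1};N_i)&=I(X;N_1\cdots N_n)\leq2H(X).
\end{align*}
A uniform $\Uc$ meets each $\Vc_i$ with probability $\Pr(J\geq1)$, so $(\ast)$ applies with $c=2\Pr(J\geq1)$. This step is the argument of~\cite{wan23} with the quantum bound $2H(X)$.

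If $2\Usf\leq\Ksf-1$, choose disjoint $\Usf$-sets $\Uc,\Uc'$ avoiding $k$. Weak monotonicity gives $I(X;Q_\Uc)+I(X;Q_{\Uc'})\leq2H(X)$, so $(\ast)$ applies with $c=1$. This proves~\eqref{eq:any}.

For the impossibility claim in Theorem~\ref{thm:network}, let $\Uc_1=\Uc_2$ split into two nonempty parts such that no group meets both. For fixed inputs, the messages of the two parts are in a product state, and each factor depends only on the inputs of its own part. Any change of inputs in one part can be compensated in the other without changing the sum. By security, neither factor depends on the inputs, so decoding is impossible.

\subsection{Proof of Theorem~\ref{thm:ineq}}
A real function $f$ on the subspaces of a vector space is \emph{supermodular} if
\[
f(M)+f(M')\leq f(M+M')+f(M\cap M').
\]
The first lemma describes the sources by subspaces. The arbitrary channel enters only through the function $f$.

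\begin{lem}
\label{lem:subspaces}
In the setting of Theorem~\ref{thm:ineq}, there are finite symplectic spaces $\Omega_\Vc$ for the groups $\Vc\ni k$, subspaces $M_{\Vc,\Dc}\subseteq\Omega_\Vc$ for $\Dc\subseteq\Vc\setminus\{k\}$, and a function $f$ on the subspaces of the orthogonal sum $\Omega=\bigoplus_\Vc\Omega_\Vc$, such that:
\begin{itemize}
\item[(a)] $M_{\Vc,\emptyset}=0$, the space $M_{\Vc,\Dc}$ increases with $\Dc$, and $M_{\Vc,\Dc}\perp M_{\Vc,\Dc'}$ for disjoint $\Dc,\Dc'$;
\item[(b)] $I(X;Q_\Uc)\leq f(M_\Uc)$, where $M_\Uc=\bigoplus_\Vc M_{\Vc,\Uc\cap\Vc}$;
\item[(c)] $f$ is nondecreasing and supermodular, and $f(0)=0$;
\item[(d)] $f(M)+f(M')\leq2H(X)$ whenever $M\perp M'$.
\end{itemize}
\end{lem}

The second lemma replaces a random subspace by a chain.

\begin{lem}
\label{lem:chain}
Let $M$ be a random subspace of a finite vector space $\Omega\neq0$. There are subspaces $0=C_0\subsetneq\cdots\subsetneq C_r=\Omega$ and numbers $\mu_1\geq\cdots\geq\mu_r\geq0$ such that:
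\begin{itemize}
\item[(a)] for $i\in[r]$ and every linear map $\psi$ on $C_i$, we have $\E\dim\psi(M\cap C_i)\geq\mu_i\,\mathrm{rank}\,\psi$;
\item[(b)] every nondecreasing supermodular $f$ with $f(0)=0$ satisfies
\[
\E f(M)\leq\sum_{i=1}^r\mu_i\big(f(C_i)-f(C_{i-1})\big).
\]
\end{itemize}
\end{lem}

The proofs are in Appendices~\ref{app:subspaces} and~\ref{app:chain}. If $\Omega=0$, the theorem follows from Lemma~\ref{lem:subspaces}(b). Otherwise apply Lemma~\ref{lem:chain} to $M=M_\Uc$ with $\Uc\sim\lambda$. The next lemma is where the group structure enters.

\begin{lem}
\label{lem:orth}
We have $\mu_1\leq\gamma(\lambda)$. If $i,j\in[r]$ and $\mu_i+\mu_j>\gamma(\lambda)$, then $C_i\perp C_j$.
\end{lem}

\begin{proof}
Let $\mathrm{pr}_\Vc$ be the projection onto $\Omega_\Vc$. Choose $\Vc$ with $\mathrm{pr}_\Vc(C_1)\neq0$, and apply Lemma~\ref{lem:chain}(a) to $\mathrm{pr}_\Vc$ on $C_1$. The image of $M_\Uc\cap C_1$ is zero whenever $\Uc\cap\Vc=\emptyset$. Hence $\mu_1\leq\Pr(\Uc\cap\Vc\neq\emptyset)$. This is at most $\gamma(\lambda)$, because the nonempty sets form an access structure.

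Now suppose that $C_i$ is not orthogonal to $C_j$. For some $\Vc$, the form $\omega$ then pairs $T=\mathrm{pr}_\Vc(C_i)$ and $T'=\mathrm{pr}_\Vc(C_j)$ with rank $n>0$. The quotients
\[
\bar T=T/(T\cap T'^\perp),\qquad \bar T'=T'/(T'\cap T^\perp)
\]
have dimension $n$ and are perfectly paired.

Let $\Nc=\Vc\setminus\{k\}$. For $\Dc\subseteq\Nc$, let $a(\Dc)$ be the dimension of the image of $M_{\Vc,\Dc}\cap T$ in $\bar T$. Define $a'(\Dc)$ in the same way from $T'$. By Lemma~\ref{lem:subspaces}(a), both functions are nondecreasing and vanish on $\emptyset$. The images for complementary sets annihilate each other, so
\begin{align}
a(\Nc\setminus\Dc)+a'(\Dc)\leq n. \label{eq:aa}
\end{align}
Apply Lemma~\ref{lem:chain}(a) to the maps $C_i\to\bar T$ and $C_j\to\bar T'$, both of rank $n$. Since $\mathrm{pr}_\Vc(M_\Uc)=M_{\Vc,\Uc\cap\Vc}$, we obtain
\begin{align}
(\mu_i+\mu_j)\,n\leq\E\big[a(\Uc\cap\Vc)+a'(\Uc\cap\Vc)\big]. \label{eq:mumu}
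\end{align}

For $t\in[n]$, the family $\Gamma_t=\{\Dc:a(\Dc)\geq t\}\cup\{\Nc\}$ is an access structure. Each $\Dc$ lies in at least $a(\Dc)$ of the $\Gamma_t$. Each nonempty $\Dc$ lies in exactly $n-a(\Nc\setminus\Dc)$ of the duals $\Gamma_t^*$, and this number is at least $a'(\Dc)$ by~\eqref{eq:aa}. Since $a'(\emptyset)=0$, the right side of~\eqref{eq:mumu} is at most
\[
\sum_{t=1}^n\E\,d_{\Vc,\Gamma_t}(\Uc)\leq n\,\gamma(\lambda).
\]
Thus $\mu_i+\mu_j\leq\gamma(\lambda)$.
\end{proof}

For $\mu\geq0$, let $C(\mu)=C_i$, where $i$ is the number of indices $l$ with $\mu_l>\mu$. Put $c=\gamma(\lambda)$. By Lemma~\ref{lem:orth}, $C(\mu)=0$ for $\mu\geq c$, and $C(\mu)\perp C(c-\mu)$ for $0\leq\mu\leq c$. Lemmas~\ref{lem:subspaces} and~\ref{lem:chain}(b) now give
\begin{align*}
\E\,I(X;Q_\Uc)&\leq\sum_i\mu_i\big(f(C_i)-f(C_{i-1})\big)=\int_0^cf(C(\mu))\,d\mu\\
&=\frac12\int_0^c\big[f(C(\mu))+f(C(c-\mu))\big]\,d\mu\leq c\,H(X).
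\end{align*}
This proves Theorem~\ref{thm:ineq}.

\subsection{Converses of Theorems~\ref{thm:main} and~\ref{thm:network}}
By the minimax theorem, $\gamma_k$ is the minimum of $\gamma(\lambda)$ over distributions $\lambda$ on the $\Usf$-sets avoiding $k$. Theorem~\ref{thm:ineq} and $(\ast)$ give $\Rsf_{1,k}\geq1/\gamma_k$.

For Theorem~\ref{thm:main}, we take $\lambda$ uniform and use the following computation, proved in Appendix~\ref{app:closed}. For $\theta\in[\Ssf-1]$, let
\[
\varphi(\theta)=\Pr(J\geq\theta)+\Pr(J\geq\Ssf-\theta).
\]

\begin{lem}
\label{lem:closed}
In the $(\Ksf,\Usf,\Ssf)$ problem with uniform $\lambda$, we have $\gamma(\lambda)=\max_\theta\varphi(\theta)=\gamma$. Moreover, $\gamma=2$ if and only if $\Ssf\geq2(\Ksf-\Usf)$.
\end{lem}

\begin{rem}
\rm Without the security constraint,~\eqref{eq:nosec} and Theorem~\ref{thm:ineq} still give
\[
\Lsf\leq H(X_k)+(\gamma_k-1)H(X_k|W_k)\leq\max\{1,\gamma_k\}H(X_k).
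\]
So with stabilizer sources and $\gamma_k\geq1$, security costs user $k$ nothing in the first round.
\end{rem}

\section{Achievability Proofs}
\label{sec:ach}
We group input symbols into elements of a sufficiently large extension $\F$ of $\F_\qsf$ and use qudits of dimension $|\F|$. In this section $\Lsf$ counts symbols of $\F$, which does not change the rates. Fix distinct $\alpha_1,\ldots,\alpha_\Ksf\in\F$.

\begin{example}[$(\Ksf,\Usf,\Ssf)=(5,2,3)$]
\rm For these parameters the classical optimum is $(6/5,1/2)$. Let $W_k$ be a pair of polynomials $(a_k,b_k)$ of degree at most one, so that $\Lsf=4$. For each $j\neq k$, user $k$ encodes $a_k(\alpha_j)$ and $b_k(\alpha_j)$ on its half of a Bell pair shared with $j$. It sends these four qudits.

User $j$ holds the partner halves of qudits sent by the other users in $\Uc_1$. Only two collective observables of these halves are needed to read the sums at $\alpha_j$, and they fit into one qudit. User $j$ adds its own two values to that qudit and sends it. Any two survivors determine both summed polynomials, so the rates are $(1,1/4)$. Section~\ref{sub:bell} gives the details. In larger groups, we replace the partner half by a coherent secret sharing.
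\hfill$\square$
\end{example}

\subsection{Blocks and tests}
{\it Blocks.} Fix a group $\Vc$, an \emph{owner} $k\in\Vc$, and an access structure $\Gamma$ on $\Nc=\Vc\setminus\{k\}$. Every access structure has a linear secret sharing scheme~\cite{isn}. This is a linear code with words $(s,(z_j)_{j\in\Nc})$, where $s\in\F$, that has two properties:
\begin{itemize}
\item if $\Dc\in\Gamma$, then $s$ is a linear function of $(z_j)_{j\in\Dc}$;
\item if $\Dc\notin\Gamma$, then some word has $s=1$ and $z_j=0$ for all $j\in\Dc$.
\end{itemize}
A \emph{block} is the uniform superposition of the codewords. The owner holds $s$, and user $j$ holds $z_j$.

A collection of blocks is a stabilizer state $\Psi\propto\sum_{z\in\Cc}|z\rangle$, where $\Cc$ is the direct sum of their codes. Let $X_k$ consist of the qudits that user $k$ holds as an owner, and let $B_k$ consist of its other qudits in $\Psi$. The groups may also share uncoded keys independent of $\Psi$.

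A \emph{check} is a label $g=(a,b)$ with $a\in\Cc$ and $b$ in the dual code of $\Cc$. The checks form a subspace on which $\omega$ vanishes, and $\Pm(g)\Psi=\Psi$ for every check. The state $\Pm(v)\Psi$ is an eigenvector of the commuting operators $\Pm(cg)$, $c\in\F$, with eigenvalues $\chi(c\,\omega(g,v))$. Measuring them reveals $\omega(g,v)$ without disturbing the state. We write $g=(g_0,g_1,\ldots,g_\Ksf)$, where $g_0$ is the part on $X_{[\Ksf]}$ and $g_j$ is the part on $B_j$.

Suppose an owner applies $\Pm(x^1,x^2)$ to its qudit of a block.
\begin{itemize}
\item If $\Dc\in\Gamma$, the reconstruction equation gives a check $(0,b)$ that reads $x^1$.
\item If $\Dc\in\Gamma^*$, a codeword $a$ with $s=-1$ that vanishes on $\Nc\setminus\Dc$ gives a check $(a,0)$ that reads $x^2$.
\end{itemize}
Both checks involve only the owner's qudit and the shares of $\Dc$. Thus a set $\Uc\not\ni k$ can help to read $d_{\Vc,\Gamma}(\Uc)$ of the two coordinates.

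Both checks exist for $\Dc=\Nc$. Hence, for each label $u$ on $X_{[\Ksf]}$, there is a label $u^\sharp$ on $B_{[\Ksf]}$ such that
\begin{align}
(u,-u^\sharp)\ \text{is a check}. \label{eq:mirror}
\end{align}

{\it First round.} User $k$ applies $\Pm(u_k)$ to $X_k$, where $u_k$ is a linear function of $W_k$, and sends $X_k$. Let $u=(u_1,\ldots,u_\Ksf)$.

{\it Second round.} Given $\Uc_1$, a \emph{test} $t$ consists of a set $\Dc_t\subseteq\Uc_1$, a linear form $\ell_t$ on $\F^\Lsf$, and a check $g_t$ supported on $X_{\Uc_1}B_{\Dc_t}$, such that for all inputs
\begin{align}
\omega(g_{t,0},u)=\sum_{k\in\Uc_1\setminus\Dc_t}\ell_t(W_k). \label{eq:test}
\end{align}
Each scheme below specifies a list of tests.

User $j\in\Uc_1$ applies $\Pm(r_j)$ to $B_j$, with a private uniform label $r_j$. Using (F1), it moves the span of the labels $g_{t,j}$ onto as few qudits as possible and sends these qudits. Define
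\begin{align}
y_{t,j}=\ell_t(W_j)-\omega(g_{t,j},r_j),\qquad y_t=\sum_{j\in\Dc_t}y_{t,j}. \label{eq:y}
\end{align}
The users also send classical messages, masked with the uncoded keys, that satisfy:
\begin{itemize}
\item[(c1)] $y_t$ can be computed from the messages of $\Dc_t$;
\item[(c2)] given the inputs and all $r_j$, the joint law of the messages depends only on $(y_t)_t$.
\end{itemize}

\begin{lem}
\label{lem:tests}
Such a scheme is secure, and the server obtains $\ell_t(\sum_{k\in\Uc_1}W_k)$ for every test with $\Dc_t\subseteq\Uc_2$.
\end{lem}

\begin{proof}
We may suppose that the users outside $\Uc_1$ also apply a uniform $\Pm(r_j)$ to $B_j$, since the server never sees these systems. Before the compression, the state is $\Pm(u,r)\Psi$, where $r=(r_1,\ldots,r_\Ksf)$. By~\eqref{eq:test} and~\eqref{eq:y},
\begin{align}
\omega(g_t,(u,r))+y_t=\ell_t\Big(\sum_{k\in\Uc_1}W_k\Big). \label{eq:decode}
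\end{align}
If $\Dc_t\subseteq\Uc_2$, the server holds every qudit needed to measure $g_t$, and it knows $y_t$ by (c1). These measurements do not disturb the state, so it can perform all of them.

For security, let $\tilde r=r+u^\sharp$. This label is uniform for every value of the inputs. By~\eqref{eq:mirror}, the labels $(u,r)$ and $(0,\tilde r)$ differ by a check. So the state equals $\Pm(0,\tilde r)\Psi$ up to a phase, and~\eqref{eq:decode} becomes
\[
y_t=\ell_t\Big(\sum_{k\in\Uc_1}W_k\Big)-\omega(g_t,(0,\tilde r)).
\]
Hence the joint state of $(X_{[\Ksf]},B_{[\Ksf]},(y_t)_t)$ depends only on the sum. By (c2), everything the server can receive is obtained from this state by a fixed channel.
\end{proof}

\subsection{Achievability of Theorem~\ref{thm:network}}
Every set $\Uc\cup\{k\}$ with $|\Uc|=\Usf$ and $k\notin\Uc$ is connected, so some group containing $k$ meets $\Uc$. Taking $\pi$ with full support shows that $\gamma_k>0$.

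Let $\pi_k$ be a rational maximizer in~\eqref{eq:LP}. Choose $\Lsf$ so that all numbers $\Lsf\pi_k(\Vc,\Gamma)/\gamma_k$ are integers, and let user $k$ own that many blocks of type $(\Vc,\Gamma)$. Then $X_k$ has $\Lsf/\gamma_k$ qudits. Every $\Usf$-set avoiding $k$ can help to read at least $\Lsf$ of the $2\Lsf/\gamma_k$ coordinates of $u_k$. Let $u_k$ be a Reed--Solomon encoding of $W_k$, so that any $\Lsf$ coordinates determine $W_k$.

We use one test for each $\Usf$-set $\Dc\subseteq\Uc_1$ and each coordinate form $\ell$ on $\F^\Lsf$. For every $k\in\Uc_1\setminus\Dc$, the value $\ell(W_k)$ is a linear combination of coordinates of $u_k$ that $\Dc$ can help to read. The same combination of checks, summed over $k$, satisfies~\eqref{eq:test}.

For each test, take a spanning tree of $\Dc$ and a fresh key for each of its edges. One endpoint adds the key to its $y_{t,j}$, the other subtracts it, and each user sends its result. These messages are uniform subject to having sum $y_t$, which gives (c1) and (c2). Since $\Uc_2$ contains a $\Usf$-set, Lemma~\ref{lem:tests} completes the proof.

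\subsection{Achievability of Theorem~\ref{thm:main}}
The previous scheme has a separate test for every $\Usf$-set. To obtain~\eqref{eq:achieved}, we align the encodings of different users. Let $m=\Ssf-1$, let $\theta$ maximize $\varphi$, and put $\theta_1=\theta$ and $\theta_2=\Ssf-\theta$.

{\it Sources.} For each group $\Vc$ and each owner $k\in\Vc$, use one block. Its words are $(s,(h(\alpha_j))_{j\in\Vc\setminus\{k\}})$, where $h$ is a polynomial of degree less than $\theta$ and $s$ is its coefficient of $x^{\theta-1}$. For $\theta=1$ this is a GHZ state.

For $\tau\in\{1,2\}$ and $\Dc\subseteq\Vc\setminus\{k\}$ of size $\theta_\tau$, let $g^\tau(\Vc,k,\Dc)$ be the check that reads coordinate $x^\tau$. Its part on the share of $j\in\Dc$ is
\begin{align}
\Big(0,\ -\prod_{i\in\Dc\setminus\{j\}}(\alpha_j-\alpha_i)^{-1}\Big)\ \text{ if }\tau=1,\qquad
\Big(-\prod_{i\in\Vc\setminus(\Dc\cup\{k\})}(\alpha_j-\alpha_i),\ 0\Big)\ \text{ if }\tau=2. \label{eq:parts}
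\end{align}
The first expression is Lagrange interpolation. The second comes from the monic polynomial that vanishes at the $\theta-1$ partners outside $\Dc$.

{\it Alignment.} Let $\Zc$ be the space of functions $c:\binom{[\Ksf]}{m}\to\F$ such that, for every $(m-1)$-set $\Ic$,
\[
\sum_{i\notin\Ic}(-1)^{|\{i'\in\Ic:\,i'<i\}|}\,c(\Ic\cup\{i\})=0 .
\]
These are the cycles of the simplex on $[\Ksf]$. For $k\in\Ac$, the equation for $\Ic=\Ac\setminus\{k\}$ reads
\begin{align}
c(\Ac)=\sum_{i\notin\Ac}\epsilon_{\Ac,k,i}\;c\big((\Ac\cup\{i\})\setminus\{k\}\big), \label{eq:cycle}
\end{align}
with fixed signs $\epsilon_{\Ac,k,i}\in\{\pm1\}$.

For each $k$, the values of $c\in\Zc$ on the sets avoiding $k$ can be prescribed freely. Indeed, for $\Ac\not\ni k$, the alternating boundary of $\Ac\cup\{k\}$ lies in $\Zc$. It equals $\pm1$ on $\Ac$ and vanishes on every other set avoiding $k$.

Put $\Lsf=\gamma\binom{\Ksf-1}{m}$. We choose linear maps $c^1,c^2:\F^\Lsf\to\Zc$, write $\ell^\tau_\Ac(w)=c^\tau(w)(\Ac)$, and require that for every $\Usf$-set $\Uc$,
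\begin{align}
\text{the values $\ell^\tau_\Ac(w)$ with $|\Ac\cap\Uc|\geq\theta_\tau$ determine $w$}. \label{eq:span}
\end{align}
To see that this is possible, fix $\Uc$ and some $k\notin\Uc$. By~\eqref{eq:J}, exactly $\varphi(\theta)\binom{\Ksf-1}{m}=\Lsf$ of the pairs $(\Ac,\tau)$ in~\eqref{eq:span} have $\Ac\not\ni k$. The corresponding forms can be prescribed freely, so their determinant is a nonzero polynomial of degree $\Lsf$ in the entries of $(c^1,c^2)$. If $|\F|>\Lsf\binom{\Ksf}{\Usf}$, the product of these determinants over all $\Uc$ is nonzero at some point.

{\it First round.} For each $m$-set $\Ac\not\ni k$, user $k$ encodes $(\ell^1_\Ac(W_k),\ell^2_\Ac(W_k))$ on its block in the group $\Ac\cup\{k\}$. It sends $\binom{\Ksf-1}{m}$ qudits, so $\Rsf_1=1/\gamma$.

{\it Second round.} We use one test for each $m$-set $\Ac$, each $\tau$, and each $\Dc\subseteq\Ac\cap\Uc_1$ of size $\theta_\tau$. Its form is $\ell^\tau_\Ac$ and its check is
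\begin{align}
\sum_{k\in\Uc_1\setminus\Ac}g^\tau(\Ac\cup\{k\},k,\Dc)
+\sum_{k\in(\Ac\cap\Uc_1)\setminus\Dc}\ \sum_{i\notin\Ac}\epsilon_{\Ac,k,i}\;g^\tau(\Ac\cup\{i\},k,\Dc). \label{eq:bigcheck}
\end{align}
The term of user $k$ reads $\ell^\tau_\Ac(W_k)$. In the first sum this holds by construction, and in the second it follows from~\eqref{eq:cycle}. Thus~\eqref{eq:test} holds.

Fix $(\Ac,\tau)$ and $j\in\Ac\cap\Uc_1$, and let $\Dc\ni j$ vary. By~\eqref{eq:parts}, the part on $B_j$ of the first sum in~\eqref{eq:bigcheck} is a scalar multiple of one label that does not depend on $\Dc$. The same holds for the inner sum belonging to each $k\in\Ac\setminus\{j\}$. For $\tau=1$ this is immediate. For $\tau=2$, the product in~\eqref{eq:parts} factors as
\[
(\alpha_j-\alpha_i)\prod_{i'\in\Ac\setminus(\Dc\cup\{k\})}(\alpha_j-\alpha_{i'}),
\]
where the first factor does not depend on $\Dc$ and the second does not depend on $i$. Hence, for fixed $(\Ac,\tau)$, all labels $g_{t,j}$ lie in the span of $m$ labels $v_{j,1},\ldots,v_{j,m}$. They cost at most $m$ qudits.

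For the classical messages belonging to $(\Ac,\tau)$, let
\[
\xi_j=\big(\ell^\tau_\Ac(W_j),\ \omega(v_{j,1},r_j),\ldots,\omega(v_{j,m},r_j)\big),\qquad \xi=(\xi_j:j\in\Ac\cap\Uc_1).
\]
Each $y_t$ is a linear function $\Lambda_t(\xi)$ that involves only the users in $\Dc_t$. Since $\Ac$ lies in a group, its members can use a fresh common key to draw $\eta$ uniformly from $\bigcap_t\ker\Lambda_t$. User $j$ sends the $m+1$ symbols $\xi_j+\eta_j$. Then $\Lambda_t(\xi+\eta)=y_t$, and $\xi+\eta$ is uniform subject to these equations. This gives (c1) and (c2).

Lemma~\ref{lem:tests} and~\eqref{eq:span} give security and decodability. Each user lies in $\binom{\Ksf-1}{m-1}$ sets $\Ac$, so
\[
\Rsf_2\leq\frac{2(2m+1)\binom{\Ksf-1}{m-1}}{\gamma\binom{\Ksf-1}{m}}=\frac{2(2\Ssf-1)(\Ssf-1)}{(\Ksf-\Ssf+1)\,\gamma}.
\]
This proves~\eqref{eq:achieved}.

\subsection{Achievability of Theorem~\ref{thm:any}}
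\label{sub:bell}
Let $\Usf\geq2$ and $\Lsf=2\Usf$. View $W_k$ as a pair $(a_k,b_k)$ of polynomials of degree less than $\Usf$. Choose $\beta_1,\ldots,\beta_\Ksf\in\F$ linearly independent over the prime field.

For each ordered pair $(k,j)$ of distinct users, use a Bell pair owned by $k$, with checks $g^1(k,j)$ and $g^2(k,j)$. User $k$ encodes $(a_k(\alpha_j),\,b_k(\alpha_j)/\beta_k)$ on it. Thus $\Rsf_1=(\Ksf-1)/(2\Usf)$.

For each $j\in\Uc_1$, use two tests with $\Dc=\{j\}$. Their forms are $(a,b)\mapsto a(\alpha_j)$ and $(a,b)\mapsto b(\alpha_j)$, and their checks are
\[
\sum_{k\in\Uc_1\setminus\{j\}}g^1(k,j)\qquad\text{and}\qquad\sum_{k\in\Uc_1\setminus\{j\}}\beta_k\,g^2(k,j).
\]
Their parts on $B_j$ have symplectic product $\sum_{k\in\Uc_1\setminus\{j\}}\beta_k$. This is nonzero, because $|\Uc_1|\geq2$ and the $\beta_k$ are independent. By (F1), user $j$ needs to send only one qudit.

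To dispense with classical messages, user $j$ draws $r_j$ uniformly subject to $y_{t,j}=0$ for both of its tests. This is the procedure of Lemma~\ref{lem:tests} conditioned on the event that all $y_t$ vanish. That event has probability $|\F|^{-2|\Uc_1|}$ for every input. The proof of the lemma shows that the joint state of the qudits and $(y_t)_t$ depends only on the sum, so the conditioned state does too.

By~\eqref{eq:decode}, each survivor $j$ reveals both summed polynomials at $\alpha_j$, and $\Usf$ survivors determine them. Hence $\Rsf_2=1/(2\Usf)$, and~\eqref{eq:bell} is achievable. In the three cases listed in the theorem, it coincides with the region allowed by~\eqref{eq:any}.

\section{Conclusions}
\label{sec:concl}
We determined the minimum first-round upload of secure aggregation with dropouts for every network of independent stabilizer sources. Coherent secret sharings within single groups attain it, and no joint quantum processing of several sources does better. For pairwise sources and $\Usf\geq2$, we determined the whole capacity region for arbitrary states.

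Three questions remain. We do not know whether Theorem~\ref{thm:ineq} holds for all states, even for groups of size three. For $\Ssf\geq4$, outside the cases of Theorem~\ref{thm:any}, we have not determined the exact tradeoff between the two rates. Collusion between the server and users is not treated here.

\appendices
\section{Proof of Lemma~\ref{lem:subspaces}}
\label{app:subspaces}
Sources not containing $k$ are independent of all other systems involved, so we discard them. Extend each remaining $\sigma_\Vc$ to a pure stabilizer state, giving the extra qudits to no user.

By (F2), this state is obtained from Bell pairs on systems $A_\Vc\bar A_\Vc$ by two isometries. One maps $A_\Vc$ to the share of user $k$. The other, $\mathbf E_\Vc$, maps $\bar A_\Vc$ to all remaining qudits; it appends qudits in the state $|0\rangle$ and applies a Clifford unitary. We absorb the first isometry into the channel of user $k$. Let $\rho$ be the resulting state of $X\bar A$, where $\bar A=(\bar A_\Vc)_\Vc$ is maximally mixed. Let $\Omega_\Vc$ be the label space of $\bar A_\Vc$.

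{\it Part (a).} Let $\mathbf O$ be a Weyl operator on the output of $\mathbf E_\Vc$. Conjugation by the Clifford unitary turns it into a Weyl operator on $\bar A_\Vc$ and the appended qudits. If this operator shifts an appended qudit, then $\mathbf E_\Vc^\dagger\mathbf O\mathbf E_\Vc=0$. Otherwise
\[
\mathbf O\,\mathbf E_\Vc=c\,\mathbf E_\Vc\,\Pm(v)
\]
for a phase $c$ and a label $v\in\Omega_\Vc$. Let $M_{\Vc,\Dc}$ be the span of the labels $v$ that arise from operators $\mathbf O$ supported on the shares of $\Dc$. This space is zero for $\Dc=\emptyset$ and increases with $\Dc$. Operators on disjoint sets commute, so the corresponding operators $\Pm(v)$ commute. This proves (a).

{\it Definition of $f$.} For a subspace $M\subseteq\Omega$, let $\Tc_M$ be the channel on $\bar A$ that applies $\Pm(v)$ for a uniform $v\in M^\perp$. It fixes the Weyl operators with labels in $M$ and annihilates all others. It is self-adjoint, and $\Tc_M\Tc_{M'}=\Tc_{M\cap M'}$. Define
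\[
f(M)=I(X;\bar A)_{\Tc_M\rho}=H(X)+\log\dim\bar A-H(\Tc_M\rho).
\]

{\it Part (b).} Let $\Phi$ be the channel from $\bar A$ to $Q_\Uc$ given by the isometries $\mathbf E_\Vc$ and a partial trace. Its adjoint maps each Weyl operator to zero or to a multiple of a Weyl operator with label in $M_\Uc$. Hence $\Phi=\Phi\circ\Tc_{M_\Uc}$, and data processing gives (b).

{\it Part (c).} The state $\Tc_0\rho$ is a product state, so $f(0)=0$. For $M\subseteq M'$ we have $\Tc_M=\Tc_M\Tc_{M'}$, so $f$ is nondecreasing.

For any state $\zeta$, the operator $\log\Tc_M\zeta$ is fixed by $\Tc_M$. Therefore the relative entropy satisfies $D(\zeta\|\Tc_M\zeta)=H(\Tc_M\zeta)-H(\zeta)$. Data processing under $\Tc_{M'}$ gives
\begin{align*}
f(M+M')-f(M)&=D(\Tc_{M+M'}\rho\,\|\,\Tc_M\rho)\\
&\geq D(\Tc_{M'}\rho\,\|\,\Tc_{M\cap M'}\rho)=f(M')-f(M\cap M').
\end{align*}

{\it Part (d).} By monotonicity we may take $M'=M^\perp$. Split $\bar A$ into the three registers $\bar A_1,\bar A_2,\bar A_3$ of (F1). Let $Z$ be the outcome of measuring $\bar A_1$ in the standard basis. The channel $\Tc_M$ performs this measurement and replaces $\bar A_3$ by the maximally mixed state. So $f(M)=I(X;Z\bar A_2)$, and likewise $f(M^\perp)=I(X;Z\bar A_3)$. Weak monotonicity for each value of $Z$ gives $H(X|Z\bar A_2)+H(X|Z\bar A_3)\geq0$, which is (d).

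\section{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}
{\it Greedy chains.} Let $h$ be a nondecreasing supermodular function, and fix subspaces $F_0\subsetneq F^*$. Given $F_{l-1}\neq F^*$, choose $F_l$ with $F_{l-1}\subsetneq F_l\subseteq F^*$ that maximizes the slope
\[
s_l=\frac{h(F_l)-h(F_{l-1})}{\dim(F_l/F_{l-1})}.
\]
The process ends at some $F_n=F^*$. By construction,
\begin{align}
h(F)-h(F_{l-1})\leq s_l\dim(F/F_{l-1})\qquad\text{for }F_{l-1}\subseteq F\subseteq F^*. \label{eq:g1}
\end{align}
Taking $F=F_{l+1}$ shows that $s_1\geq\cdots\geq s_n\geq0$.

For $F_0\subseteq F\subseteq F^*$, let $\delta_l(F)=\dim(F\cap F_l)-\dim(F\cap F_{l-1})$. This is the dimension of $((F\cap F_l)+F_{l-1})/F_{l-1}$, so it is at most $\dim(F_l/F_{l-1})$. By supermodularity and~\eqref{eq:g1},
\[
h(F\cap F_l)-h(F\cap F_{l-1})\leq h\big((F\cap F_l)+F_{l-1}\big)-h(F_{l-1})\leq s_l\,\delta_l(F).
\]
Summing over $l$, with $s_{n+1}=0$, gives
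\begin{align}
h(F)-h(F_0)\leq\sum_{l=1}^ns_l\,\delta_l(F)=\sum_{l=1}^n(s_l-s_{l+1})\dim\big((F\cap F_l)/F_0\big). \label{eq:g2}
\end{align}
Equality holds when $F$ belongs to the chain.

{\it The chain of $M$.} Let $e(F)=\E\dim(M\cap F)$. This function is nondecreasing. It is supermodular because $(M\cap F)+(M\cap F')\subseteq M\cap(F+F')$. Let $C_0,\ldots,C_r$ be a greedy chain of $e$ from $0$ to $\Omega$, with slopes $\mu_1,\ldots,\mu_r$.

{\it Part (a).} Let $F=\ker\psi\subseteq C_i$. Applying~\eqref{eq:g2} to $e$ gives
\begin{align*}
\E\dim\psi(M\cap C_i)=e(C_i)-e(F)&\geq\sum_{l\leq i}\mu_l\big(\dim(C_l/C_{l-1})-\delta_l(F)\big)\\
&\geq\mu_i\dim(C_i/F)=\mu_i\,\mathrm{rank}\,\psi .
\end{align*}

{\it Part (b).} Let $M_i=(M\cap C_i)+C_{i-1}$. By supermodularity,
\begin{align}
f(M)=\sum_i\big(f(M\cap C_i)-f(M\cap C_{i-1})\big)\leq\sum_i\big(f(M_i)-f(C_{i-1})\big). \label{eq:split}
\end{align}
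Fix $i$. Let $F_0,\ldots,F_n$ be a greedy chain of $f$ from $C_{i-1}$ to $C_i$, with slopes $s_l$. Since $C_{i-1}\subseteq F_l\subseteq C_i$, we have $M_i\cap F_l=(M\cap F_l)+C_{i-1}$. Therefore
\[
\E\dim\big((M_i\cap F_l)/C_{i-1}\big)=e(F_l)-e(C_{i-1})\leq\mu_i\dim(F_l/C_{i-1}),
\]
where the inequality is~\eqref{eq:g1} for $e$. Now use~\eqref{eq:g2} for $f$, first at $M_i$ and then, with equality, at $C_i$:
\[
\E f(M_i)-f(C_{i-1})\leq\mu_i\sum_l(s_l-s_{l+1})\dim(F_l/C_{i-1})=\mu_i\big(f(C_i)-f(C_{i-1})\big).
\]
Together with~\eqref{eq:split}, this proves (b).

\section{Proof of Lemma~\ref{lem:closed}}
\label{app:closed}
Let $\Gamma$ be an access structure on $\Nc$, where $|\Nc|=m=\Ssf-1$. For an ordering of $\Nc$, let $\theta\in[m]$ be the length of the shortest prefix that lies in $\Gamma$. The prefix of length $j$ lies in $\Gamma$ exactly when $j\geq\theta$. The suffix of length $j$ lies in $\Gamma^*$ exactly when $m-j<\theta$, that is, when $j\geq\Ssf-\theta$.

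Take a uniform ordering and an independent $J$. Both the prefix and the suffix of length $J$ have the law of $\Uc\cap\Vc$. Hence $\E\,d_{\Vc,\Gamma}(\Uc)$ is an average of values $\varphi(\theta)$. Threshold structures attain each of these values, so $\gamma(\lambda)=\max_\theta\varphi(\theta)$.

Since $\varphi(\theta)=\varphi(\Ssf-\theta)$, it suffices to consider $\theta\leq\lfloor\Ssf/2\rfloor$. Put $\Usf'=\Ksf-1-\Usf$. For $1\leq\theta<\lfloor\Ssf/2\rfloor$,
\begin{align*}
\varphi(\theta+1)-\varphi(\theta)&=\Pr(J=m-\theta)-\Pr(J=\theta)\\
&=\frac{\binom{\Usf}{\theta}\binom{\Usf'}{\theta}}{\binom{m-\theta}{\theta}\binom{\Ksf-1}{m}}
\left[\binom{\Usf-\theta}{m-2\theta}-\binom{\Usf'-\theta}{m-2\theta}\right].
\end{align*}
This is nonpositive if $\Usf\leq\Usf'$ and nonnegative if $\Usf\geq\Usf'$. The maximum is therefore attained at $\theta=1$ in the first case and at $\theta=\lfloor\Ssf/2\rfloor$ in the second, which gives~\eqref{eq:gamma}.

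Finally, $\gamma=2$ exactly when $J\geq\lceil\Ssf/2\rceil$ with certainty. The least value of $J$ is $\max\{0,\Ssf-(\Ksf-\Usf)\}$. So the condition is $\lfloor\Ssf/2\rfloor\geq\Ksf-\Usf$, that is, $\Ssf\geq2(\Ksf-\Usf)$.

\end{document}
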